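# HOW OFTEN MUST ONE RESHUFFLE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The constant-step minimax error of random reshuffling is now known, but that theory requires a new permutation in every epoch. We determine the cost of reusing permutations. Suppose that $K=mR$ epochs are run on a sum of $n$ convex $L$-smooth functions, using $R$ independent random orders for $m$ epochs each. Put $\lambda=\min\{\eta nL,\,1+\sqrt{\eta Lm}\}$. Up to a factor $\log^2n$, the minimax error of the all-inner average is

$$\frac{D^2}{\eta nK}+\Big(\eta\sigma_\star^2+\frac{LD^2}{nK}\Big)\Big(\lambda+\frac{\lambda^3}{R}\Big)$$

for $1/(nK)\le\eta L\lesssim1/(\lambda\log^2n)$. Our lower bound also covers the larger steps $\eta\le1/(6L)$, so we obtain the tuned minimax rate for every period and horizon, up to the same factor. When $\eta nL\gg1$, reshuffling once every $1/(\eta L)$ epochs is necessary and, up to logarithms, sufficient to retain the guarantee of random reshuffling. Longer reuse lets the iterate store the order. This creates a variance that independent orders average away, and a bias that no choice of orders removes. The upper bound uses independent random clocks and a two-time convexity inequality. The lower bound uses an exactly solvable quadratic that resonates with every cyclic order.

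## 1 INTRODUCTION

Shuffled gradient methods sweep through a finite sum in an order that can be redrawn every epoch, occasionally, or never. Redrawing the order of a large data set is costly, so it matters how often this is needed. The standard smooth convex guarantee is the same for fresh orders and for a single random order (Mishchenko et al., 2020). However, it requires $\eta\lesssim1/(nL)$, which makes its optimization term $n$ times that of SGD.

Liu (2026a) removed this restriction for fresh orders. For every $\eta\le1/(6L)$, the average of all inner iterates has error at most of order

$$\frac{D^2}{\eta nK}+\eta\sigma_\star^2\min\{\eta nL,1\}.\tag{1}$$

Dewasurendra (2026) proved that (1) is minimax once $\eta nLK\ge1$, and found that the state carried between epochs adds no further error scale. That paper also showed that all-inner averaging cancels the noise of a common-Hessian quadratic. The cancellation does not use fresh permutations. One might therefore expect reuse to be harmless for this output.

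It is harmless only for a limited number of epochs. If each of $R$ orders is kept for $m$ epochs, the factor $\min\{\eta nL,1\}$ in (1) becomes

$$\lambda+\frac{\lambda^3}{R},\qquad\lambda=\min\{\eta nL,\ 1+\sqrt{\eta Lm}\}.\tag{2}$$

For $\eta nL\ge1$, the gain $\lambda$ passes through three regimes:

| period | what the worst instance stores | gain $\lambda$ |
|---|---|---|
| $m\lesssim1/(\eta L)$ | too little to matter | $1$ |
| $1/(\eta L)\lesssim m\lesssim\eta Ln^2$ | which components are close in the order | $\sqrt{\eta Lm}$ |
| $m\gtrsim\eta Ln^2$ | distances around the whole cycle | $\eta nL$ |

The first term of (2) is a bias and the second is a variance. Both occur even when $\sigma_\star=0$, because the initial error can drive the same mechanism. In that case, at long horizons and with the best constant step, reuse slows convergence by $\min\{m^{1/3},n^{1/2}\}$ up to logarithms.

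For the upper bound, we generate the order from independent clocks and measure how much the iterate depends on each clock. The usual stability argument lets this dependence grow linearly with $m$. We show that it can grow only through the motion of the iterate within an epoch. Convexity between two nearby times then bounds that motion by the dependence itself. Closing the two inequalities gives the square root in (2).

For the lower bound, we use a quadratic with one memory coordinate for each pair of components. Under a repeated order, gradient noise accumulates on pairs that are close in that order. We compute the resulting periodic orbit in closed form. A rectifier converts its oscillation into bias, and a Huber term lets the initial distance replace the noise.

**Contributions.** We give a fixed-step minimax law for every reshuffling period, and the tuned rate for all problem parameters, each within $\log^2n$. We deduce how many shuffles are needed to keep the rate of random reshuffling. We also show that the bias from reuse persists when the orders are chosen with full knowledge of the instance.

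## 2 SETUP

Let $f=n^{-1}\sum_{i=1}^nf_i$, where each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth. Let $x^\star$ be a minimizer, $f^\star=f(x^\star)$, and $\sigma_\star^2=n^{-1}\sum_i\|\nabla f_i(x^\star)\|^2$.

Divide $K=mR$ epochs into $R$ blocks of length $m$, and draw independent uniform permutations $\pi_1,\dots,\pi_R$. Every epoch $k$ in block $r$ performs

$$x_{k,j+1}=x_{k,j}-\eta\nabla f_{\pi_r(j+1)}(x_{k,j}),\quad j=0,\dots,n-1,\qquad x_{k+1,0}=x_{k,n}.$$

Thus $m=1$ is random reshuffling and $R=1$ is a single shuffle. The output and its risk are

$$\bar x_K=\frac1{nK}\sum_{k=0}^{K-1}\sum_{j=0}^{n-1}x_{k,j},\qquad\mathfrak R(\eta)=\sup\mathbb E[f(\bar x_K)-f^\star].\tag{3}$$

The supremum is over all dimensions, finite sums and initial points with $\|x_{0,0}-x^\star\|\le D$ and $\sigma_\star\le\sigma$. Set

$$p=\eta L,\qquad\alpha=np,\qquad\lambda=\min\{\alpha,1+\sqrt{pm}\},\qquad J=\log n.$$

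The symbols $c$, $C$, $\lesssim$ and $\asymp$ involve universal constants only.

## 3 THE MINIMAX LAW FOR REUSED ORDERS

**Theorem 1** (Fixed-step law)**.** *Let $n\ge8$, $m,R\ge1$ and $0<\eta\le1/(6L)$. If $p\lambda J^2\le c$, then*

$$\mathfrak R(\eta)\le C\left[\frac{D^2}{\eta nK}+J^2\Big(\eta\sigma^2+\frac{LD^2}{nK}\Big)\Big(\lambda+\frac{\lambda^3}R\Big)\right].\tag{4}$$

*For every step with $\alpha K\ge1$,*

$$\mathfrak R(\eta)\ge c\left[\frac{D^2}{\eta nK}+\Big(\eta\sigma^2+\frac{LD^2}{nK(1+p\lambda)}\Big)\Big(\lambda+p\lambda^2+\frac{\lambda^3}R\Big)\right].\tag{5}$$

*The lower-bound instances have dimension at most $n^2$. Without the term $\lambda^3/R$, the bound (5) holds on one instance for every sequence of orders $\pi_1,\dots,\pi_R$.*

When $p\lambda\le1$, the two expressions agree up to $J^2$. The additional term $p\lambda^2$ shows that larger steps do not help. This determines the tuned risk.

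**Corollary 2** (Tuned law)**.** *Let $D>0$ and $\rho=\sigma\sqrt{nK}/(LD)$. Define*

$$\begin{aligned}\Phi_1&=m^{1/3}+\Big(\frac{m^3}{R^2}\Big)^{1/5}+\rho+(m\rho^4)^{1/5}+\Big(\frac{m^3\rho^4}{R^2}\Big)^{1/7},\\\Phi_2&=n^{1/2}+\Big(\frac{n^3}R\Big)^{1/4}+(n\rho^2)^{1/3}+\Big(\frac{n^3\rho^2}R\Big)^{1/5},\end{aligned}$$

*and $\Phi=\min\{nK,\Phi_1,\Phi_2\}$. For all $n\ge8$ and $m,R\ge1$,*

$$c\,\frac{LD^2}{nK}\,\Phi\ \le\ \inf_{0<\eta\le1/(6L)}\mathfrak R(\eta)\ \le\ CJ^2\,\frac{LD^2}{nK}\,\Phi.\tag{6}$$

For $m=1$, $\Phi$ has the order of

$$\Phi_{\rm RR}=\min\big\{nK,\ 1+\min\{\rho,(n\rho^2)^{1/3}\}\big\},$$

which is the tuned rate of Liu (2026a) and Dewasurendra (2026). The same order is retained whenever $m\le1+\rho$ or $\rho\ge n$. Conversely, if $1+\rho\le n$, then

$$\frac{\Phi}{\Phi_{\rm RR}}\gtrsim\min\Big\{\Big(\frac m{1+\rho}\Big)^{1/5},\Big(\frac n{1+\rho}\Big)^{1/3}\Big\}.\tag{7}$$

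Up to logarithms, the required number of shuffles is therefore $\lceil K/(1+\rho)\rceil$ while $1+\rho\ll n$, and one when $\rho\ge n$. This number is not monotone in the horizon. It grows like $K$, then like $\sqrt K$, and eventually returns to one. It never exceeds $1+(LD/\sigma)^2$.

## 4 UPPER BOUND: RANDOM CLOCKS AND ONE BLOCK

Place $x^\star$ at the origin. Put $g_i=\nabla f_i(0)$ and $\beta_i(x)=f_i(x)-f_i(0)-\langle g_i,x\rangle$. Then $f-f^\star=n^{-1}\sum_i\beta_i$, and smoothness gives

$$\|\nabla\beta_i(x)\|^2\le2L\beta_i(x),\qquad\beta_i(x)\le2\beta_i(y)+L\|x-y\|^2.\tag{8}$$

The case $\alpha\le1$ is classical and is treated in Appendix B. Assume here that $\alpha>1$, so $\lambda\ge1$.

Fix one block and condition on its starting point. Draw independent uniform clocks $\tau_1,\dots,\tau_n\in[0,1)$, and visit component $i$ at the times $\tau_i,\tau_i+1,\dots,\tau_i+m-1$. For $0\le t\le m$, let $x(t)$ be the state after all visits strictly before $t$. Let $x^{i,a}(t)$ be the trajectory with $\tau_i$ replaced by $a\bmod1$. Write $\mathbb E_i$ for averaging over $\tau_i$, and $Q_i=I-\mathbb E_i$. Define

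$$X_i(t)=x^{i,t}(t),\quad F_i(t)=\nabla f_i(X_i(t)),\quad\delta_i(t;a)=x^{i,a}(t)-\mathbb E_ix(t),\quad\delta_i(t)=\delta_i(t;t).$$

None of these depends on $\tau_i$. By Fubini's theorem, an expected sum over the visits of $i$ equals the integral over $t$ of the expected summand with $\tau_i=t\bmod1$. We call this the *visit formula*.

For families of random vectors, write $(U,U')=\sum_i\mathbb E\langle U_i,U_i'\rangle$ and $|U|^2=(U,U)$. Put $B(t)=\sum_i\mathbb E\beta_i(X_i(t))$ and

$$\mathsf S=\eta^2nm\sigma_\star^2,\qquad\mathsf B=\eta\int_0^mB,\qquad\mathsf G=\mathsf S+\eta^2\int_0^m|F|^2\le3\mathsf S+4p\mathsf B.\tag{9}$$

We compare the block average with one of two points that are good for component $i$:

$$P_i=\frac1m\int_0^mX_i(t)\,dt\qquad\text{or}\qquad P_i=\frac1m\sum_{k=0}^{m-1}x(k+\tau_i).\tag{10}$$

They have the same mean, and both satisfy $\eta m\sum_i\mathbb E\beta_i(P_i)\le\mathsf B$. Define

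$$\Delta_i=P_i-\frac1m\int_0^mx(t)\,dt,\qquad\mathsf b=m\sum_i\|\mathbb E\Delta_i\|^2,\qquad\mathsf v=m\sum_i\mathbb E\|\Delta_i\|^2.$$

Note that $\mathbb E\Delta_i=m^{-1}\int_0^m\mathbb E\delta_i(t)\,dt$. Let $\Sigma$ denote the expected sum of a block quantity over all $R$ blocks.

**Lemma 3** (Bias and variance)**.** *For either choice in (10),*

$$\eta nK\,\mathbb E[f(\bar x_K)-f^\star]\lesssim\Sigma\big(\mathsf B+p\mathsf G+p\mathsf b+p\mathsf v/R\big).$$

**Lemma 4** (One block)**.** *Let $\alpha>1$, $p\lambda J^2\le c$ and $\mathsf Z=J^2\lambda\mathsf G+\mathsf B/\lambda^2$. Use the first choice in (10) if $m\le n\alpha$, and the second otherwise. Then*

$$\mathsf b\lesssim J^2\lambda\mathsf Z,\qquad p\mathsf v\lesssim\lambda^2\mathsf Z+\|\mathbb Ex(m)-x(0)\|^2.$$

Appendices A and B prove these lemmas. We now deduce (4). Since $\sum_ig_i=0$,

$$\varphi(t):=\sum_i\mathbb E[f_i(X_i(t))-f_i(0)]=B(t)+(g,\delta(t)).\tag{11}$$

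Convexity gives $(F,X)\ge\varphi$. By the visit formula and Cauchy–Schwarz,

$$\mathbb E\|x(m)\|^2-\|x(0)\|^2\le-2\mathsf B+2\sqrt{\mathsf S\mathsf b}+\mathsf G.$$

Lemma 4 gives $2\sqrt{\mathsf S\mathsf b}\le CJ^2\lambda\mathsf S+\mathsf Z/2$. By (9), the right side is at most $-\mathsf B+CJ^2\lambda\mathsf S$ when $p\lambda J^2\le1/16$. Summing over blocks yields

$$\Sigma\mathsf B+\max_{0\le r\le R}\mathbb E\|x_{rm,0}\|^2\lesssim D^2+J^2\lambda\,\Sigma\mathsf S,\qquad\Sigma\mathsf G\lesssim\Sigma\mathsf S+pD^2.$$

Since $p\mathsf b\lesssim\mathsf Z$, the two lemmas give

$$\eta nK\,\mathbb E[f(\bar x_K)-f^\star]\lesssim D^2+J^2\Big(\lambda+\frac{\lambda^3}R\Big)(\Sigma\mathsf S+pD^2).$$

Substituting $\Sigma\mathsf S=\eta^2nK\sigma_\star^2$ proves (4).

## 5 LOWER BOUND: RESONANCE AND RECTIFICATION

It suffices to obtain each term of (5) on some instance. Put $T=nK$ and number the pre-update iterates $x_0,\dots,x_{T-1}$. Identical components $\ell x^2/2$, with $\ell=\min\{L,1/(\eta T)\}$ and $x_0=D$, keep all these iterates above $D/e$. For every step and all orders, their error is at least

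$$c\min\{LD^2,\ D^2/(\eta nK)\}.\tag{12}$$

For the other terms we specify the $p$-smooth functions $\phi_i=\eta f_i$. Call the suboptimality of $\bar x_K$ for their mean the *excess*. Replacing $\phi_i(x)$ by $a^2\phi_i(x/a)$ multiplies distances and gradients by $a$, and the excess by $a^2$. Hence an instance that starts at its minimizer, has $\|\nabla\phi_i(x^\star)\|\le1$, and has expected excess $\mathcal E$ proves $\mathfrak R\ge\eta\sigma^2\mathcal E$.

The resonator has variables $x=(y,v)$, where $y\in\mathbb R^n$ and $v$ is a symmetric $n\times n$ matrix with constant diagonal $w$. The Euclidean coordinates of $v$ are $w$ and the entries $v_{ij}$ with $i<j$. Define

$$H_i(x)=\frac12\sum_{j=1}^n\big[q(y_j-v_{ij})^2+\epsilon(y_j^2+v_{ij}^2)\big],\qquad H=\frac1n\sum_iH_i,\tag{13}$$

with $q=p/8$, $s=A_0/\lambda$ and $\epsilon=qs^2$. Here $A_0$ is a large universal constant. For $s\le1$, each $H_i$ is $3q$-smooth. A step on $H_i-y_i$ mixes $y$ with row $i$ of $v$ and adds one unit to $y_i$. The vector $y$ then carries this unit to the rows that follow $i$ in the order.

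**Lemma 5** (Resonance)**.** *Let $\lambda\ge A_0^2$. Run the method on $\phi_i=H_i-y_i$ from the minimizer $x^\star$ of their mean. Then $\|\nabla\phi_i(x^\star)\|\le1$ and $\|x^\star\|^2\le nm\lambda$. For $x^\circ\in\{0,x^\star\}$ and every sequence of orders,*

$$\max_t\|x_t\|_\infty\le\lambda,\qquad H(\bar x_K-x^\circ)\ge cp\lambda^2.$$

*For independent uniform orders, also $\mathbb EH(\bar x_K-x^\circ)\ge c\lambda^3/R$.*

The excess of this quadratic is $H(\bar x_K-x^\star)$. It gives the terms $\eta\sigma^2(p\lambda^2+\lambda^3/R)$.

To drive the same trajectory without noise, let $\operatorname{hub}(u)$ equal $qu^2/2$ for $|u|\le1/q$ and $|u|-1/(2q)$ otherwise. Add a scalar $z$ and set

$$\phi_i=H_i(x)+\operatorname{hub}(\gamma z-y_i),\qquad u_0=2(\lambda+1/q),\quad\gamma^2=\frac{u_0}{2T},\quad z_0=\frac{u_0}\gamma,\quad x_0=x^\star.$$

Since $\lambda\le n/6$ and $1/q=8n/\alpha\le n/2$, we have $\gamma\le1$. Thus $\phi_i$ is $p$-smooth. Every component is minimized at the origin, so $\sigma_\star=0$.

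By induction, $\gamma z_t=u_0-\gamma^2t\ge u_0/2$, the Huber term always has slope one, and $x_t$ is the trajectory of Lemma 5. The excess is at least $H(\bar x_K)$. The squared initial distance is $2u_0T+\|x^\star\|^2\lesssim T(1+p\lambda)/p$. Rescaling to distance $D$ gives

$$\mathfrak R\gtrsim\frac{LD^2}{nK(1+p\lambda)}\Big(p\lambda^2+\frac{\lambda^3}R\Big).$$

The remaining multiple of $D^2$ in (5) is dominated by (12).

The term $\eta\sigma^2\lambda$ comes from rectification. Let $\mathcal C=\{(y,z):\|y\|\le z\}$ and

$$h_\kappa(y,z)=\frac\kappa2\big[\operatorname{dist}^2((y,z),\mathcal C)+z^2\big].\tag{14}$$

This function is convex, $2\kappa$-smooth and minimized at zero. An oscillation of $y$ pushes $z$ upward, and averaging does not undo that displacement.

**Lemma 6** (Rectification)**.** *Start each of the following instances at its minimizer. For every sequence of orders:*

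*(i) If $\alpha K\ge1$ and $\kappa=\min\{\alpha,1\}/(2n)$, then $\phi_i=n^{-1}\sum_jy_j-y_i+h_\kappa(y,z)$ has excess at least $c\min\{\alpha,1\}$.*

*(ii) If $\lambda\ge A_0^2$ and $\kappa=\epsilon/4$, then $\phi_i=H_i-y_i+h_\kappa(y-y^\star,z)$ has excess at least $c\lambda$.*

Both instances are $p$-smooth and have component gradients of norm at most one at the minimizer. Part (ii) finishes the case $\lambda\ge A_0^2$. If $\lambda<A_0^2$, then $\lambda\lesssim\min\{\alpha,1\}$, and (5) follows from (12) and part (i). Randomness of the orders was used only for $\lambda^3/R$. This proves Theorem 1.

## 6 RELATION TO PRIOR RESHUFFLING THEORY

The closest upper bound is Liu (2026a), extended in Liu (2026b). Chen & Zhang (2026) give a last-iterate counterpart. These large-step results use a fresh permutation in each epoch. The closest lower bound is Dewasurendra (2026), whose risk and output we adopt. At $m=1$ that result is sharper than ours: it has no logarithms, uses two dimensions, and resolves the transient $\alpha K<1$.

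For reused orders, Mishchenko et al. (2020) treat a single shuffle of smooth convex sums when $\alpha\lesssim1$. Ahn et al. (2020) note that their strongly convex single-shuffle analysis extends to occasional reshuffling. Koren et al. (2022) give stability-based single-shuffle bounds for Lipschitz losses. Safran & Shamir (2020; 2021) separate the two extreme schemes for last iterates on strongly convex quadratics, and Kim et al. (2025) study adversarial fixed orders. Yun et al. (2021) and Peng (2026) compare expected matrix products, while De Sa et al. (2026) analyze shuffling on Gaussian data. We know of no published minimax characterization in terms of the reshuffling period.

Several tools are borrowed. Coupling through nonexpansive steps follows Hardt et al. (2016) and Nagaraj et al. (2019). Using an earlier iterate as a comparison point follows Shamir & Zhang (2013). Lemma 7 combines the dyadic argument of Young (1936) with a product-space form of the Skorokhod isometry (Decreusefond & Halconruy, 2019). Rectification by asymmetric curvature appears in Rajput et al. (2020), Cha et al. (2023) and Dewasurendra (2026). The use of a permutation-invariant quadratic against all cyclic orders is inspired by Sun & Ye (2021).

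## 7 DISCUSSION

With fresh orders, state memory adds no minimax scale. With reused orders it adds two, $\lambda$ and $\lambda^3/R$. The second dominates until about $\lambda^2$ orders have been drawn. After that, in the range of (4), independent random orders are optimal up to $J^2$ among all rules that change the order every $m$ epochs.

Two gaps remain. We do not know whether the logarithms are necessary. We also do not prove a matching fixed-step upper bound when $p\lambda J^2$ is large, although Corollary 2 does not need one. Our instances depend on the step, period and horizon. The results concern constant steps and the all-inner average, and other schedules or outputs may behave differently.

## REPRODUCIBILITY STATEMENT

All proofs appear in the text and appendices, and no numerical computation is used. Besides standard inequalities for smooth convex functions and the variance of a sample without replacement, we import only the Efron–Stein inequality. It states that $\operatorname{Var}U:=\mathbb E\|U-\mathbb EU\|^2\le\sum_i\mathbb E\|Q_iU\|^2$ for a square-integrable function $U$ of independent variables (Efron & Stein, 1981).

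## REFERENCES

K. Ahn, C. Yun, and S. Sra. SGD with shuffling: Optimal rates without component convexity and large epoch requirements. *NeurIPS*, 2020.

J. Cha, J. Lee, and C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. *ICML*, 2023.

Z. Chen and Z. Zhang. Large-step last-iterate convergence of random-reshuffling stochastic gradient descent. arXiv:2610.19444, 2026.

L. Decreusefond and H. Halconruy. Malliavin and Dirichlet structures for independent random variables. *Stochastic Processes and their Applications*, 129, 2019.

C. De Sa, T. D. Ahle, Y. Bulatov, and C. Ré. Stochastic optimization under power-law spectra: Tight bounds and shuffling analysis. arXiv:2609.36271, 2026.

P. Dewasurendra. The missing horizon in random reshuffling. Manuscript, 2026.

B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9, 1981.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

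Y. Kim, J. Cha, and C. Yun. Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems. *ICML*, 2025.

T. Koren, R. Livni, Y. Mansour, and U. Sherman. Benign underfitting of stochastic gradient descent. *NeurIPS*, 2022.

Z. Liu. Random reshuffling dominates stochastic gradient descent. *COLT*, 2026a.

Z. Liu. Random reshuffling for smooth convex optimization: Dominates stochastic gradient descent. arXiv:2611.07406, 2026b.

K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.

D. Nagaraj, P. Jain, and P. Netrapalli. SGD without replacement: Sharper rates for general smooth convex functions. *ICML*, 2019.

B. Peng. A resolution of the SS–RS–GD inequalities. arXiv:2607.22620, 2026.

S. Rajput, A. Gupta, and D. Papailiopoulos. Closing the convergence gap of SGD without replacement. *ICML*, 2020.

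I. Safran and O. Shamir. How good is SGD with random shuffling? *COLT*, 2020.

I. Safran and O. Shamir. Random shuffling beats SGD only after many epochs on ill-conditioned problems. *NeurIPS*, 2021.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming*, 185, 2021.

L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 67, 1936.

C. Yun, S. Sra, and A. Jadbabaie. Open problem: Can single-shuffle SGD be better than reshuffling SGD and GD? *COLT*, 2021.

## A RANDOM-CLOCK IDENTITIES

**Proof of Lemma 3.** Let $\hat x$ be the mean of the $R$ block averages $m^{-1}\int x$. By (8) and convexity,

$$\beta_i(\hat x)\le\frac2R\sum_r\beta_i(P_i^r)+L\Big\|\frac1R\sum_r\Delta_i^r\Big\|^2.$$

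Split $\Delta_i^r$ into its mean given the earlier blocks and a martingale difference. Apply Jensen's inequality to the means and orthogonality to the differences. Multiplying by $\eta K$ and summing over $i$ gives

$$\eta nK\,\mathbb E[f(\hat x)-f^\star]\le2\Sigma(\mathsf B+p\mathsf b+p\mathsf v/R).$$

The sorted clocks are independent of the order, and each of their $n+1$ gaps has mean $1/(n+1)$. Hence $\tilde x=\mathbb E[\hat x\mid\pi_1,\dots,\pi_R]$ is the average of $x_{k,j}$ over $k<K$ and $0\le j\le n$. By Jensen's inequality it satisfies the same bound. The distance $\|\tilde x-\bar x_K\|$ is at most the total path length divided by $nK$. Its mean square is therefore at most $\Sigma\mathsf G/(nK)$, and (8) finishes the proof. ∎

**Stability.** From now on, work inside one block with $\alpha>1$, and put $\Lambda=4\lambda\ge4$. Time integrals are restricted to $[0,m]$, and empty ranges contribute zero. Define

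$$N(t)=\sum_i\mathbb E\|Q_ix(t)\|^2=\int_0^1|\delta(t;a)|^2da,\qquad V(t)=\sum_i\mathbb E\|X_i(t)-x(t)\|^2=|\delta(t)|^2+N(t).$$

Also let $V^*(t)=\sup_{s\le t}\sum_i\mathbb E\|x^{i,t}(s)-x(s)\|^2$. It dominates $V(t)$, and also $|\delta(s;t)|^2$ for $s\le t$.

Gradient steps are nonexpansive. For $u\le s$ this gives

$$\|x^{i,a}(s)-x^{i,a'}(s)\|\le\|x^{i,a}(u)-x^{i,a'}(u)\|+\eta\sum_{\substack{t\in[u,s)\\t\equiv a}}\|F_i(t)\|+\eta\sum_{\substack{t\in[u,s)\\t\equiv a'}}\|F_i(t)\|,$$

with congruences modulo one. Square, apply Cauchy–Schwarz to the sums, and integrate over $a$ and $a'$. The choices $u=0$ and $u=k$ give

$$\int_0^{5\Lambda}V^*\lesssim\Lambda^2\mathsf G,\qquad\int_k^{k+1}V\le6(N(k)+\mathsf G).\tag{15}$$

**Increments.** Put $A(t,s)=\mathbb E\|x(t)-x(s)\|^2$. A half-open interval of length $h\le1$ contains at most $n$ visits, so

$$\int_0^{m-h}A(s+h,s)\,ds\le nh\,\mathsf G.\tag{16}$$

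In particular, the following quantity is finite:

$$\mathsf M=\mathsf G+\sup_{0<h\le1/2}\frac1h\int_\Lambda^{m-h}\operatorname{Var}\big(x(s+h)-x(s)\big)\,ds.$$

For a family $U(t)$ in which $U_i(t)$ does not depend on $\tau_i$, let

$$\|U\|_*^2=\int\Big(|U(t)|^2+\sum_{i\ne j}\mathbb E\|Q_jU_i(t)\|^2\Big)dt.$$

For a half-open interval $I$ of length at most one, let $U_i^I=\sum_k\mathbf 1_I(k+\tau_i)U_i(k+\tau_i)$ and $S_I=\sum_iQ_iU_i^I$. The $Q_i$ are commuting orthogonal projections. For $i\ne j$,

$$\mathbb E\langle Q_iU_i^I,Q_jU_j^I\rangle=\mathbb E\langle Q_iQ_jU_i^I,Q_iQ_jU_j^I\rangle\le\tfrac12\mathbb E\|Q_jU_i^I\|^2+\tfrac12\mathbb E\|Q_iU_j^I\|^2.$$

The sum defining $U_i^I$ has at most one nonzero term. The visit formula therefore gives

$$\mathbb ES_I=0,\qquad\mathbb E\|S_I\|^2\le\|\mathbf 1_IU\|_*^2.\tag{17}$$

**Lemma 7** (Increments at visit times)**.** *Let $|h|\le1/2$. Suppose that $U(t)$ vanishes unless $t\ge\Lambda+2$ and $t,t+h\le m$. Then*

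$$\Big|\int\big(U(t),\delta(t+h;t)-\delta(t)\big)\,dt\Big|\lesssim J\,\|U\|_*\sqrt{\mathsf M}.$$

*Proof.* For a process $\xi$, put

$$\mathcal T(\xi)=\sum_i\int\mathbb E\big\langle U_i(t),(Q_i\xi(t))|_{\tau_i=t\bmod1}\big\rangle dt.$$

We must bound $\mathcal T(x(\cdot+h)-x)$. For a single random vector $\chi$, the visit formula gives $\mathcal T(\mathbf 1_I\chi)=\mathbb E\langle S_I,\chi\rangle$.

Suppose that $\xi(t)=a^{-1}\int_{t+e-a}^{t+e}\chi(s)\,ds$, where $a\le1/2$ and $\chi(s)$ is an increment of $x$ inside $[\Lambda,m]$ with a fixed lag of size at most $a$. By Fubini's theorem and (17),

$$|\mathcal T(\xi)|=\frac1a\Big|\int\mathbb E\langle S_{(s-e,\,s-e+a]},\chi(s)-\mathbb E\chi(s)\rangle ds\Big|\le\frac1a\sqrt{a\|U\|_*^2}\sqrt{a\mathsf M}=\|U\|_*\sqrt{\mathsf M}.$$

Let $x_a(t)=a^{-1}\int_{t-a}^tx$. The last bound applies to $x_{1/2}(t+h)-x_{1/2}(t)$. For $e\in\{0,h\}$ and $a\le1/4$, it also applies to

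$$(x_a-x_{2a})(t+e)=\frac1{2a}\int_{t+e-a}^{t+e}\big(x(s)-x(s-a)\big)ds.$$

Telescope over dyadic $a$ until $a\le n^{-3}$. This uses $O(J)$ terms and leaves the two remainders $\xi(t)=(x-x_a)(t+e)$.

For these, write $Q_i=I-\mathbb E_i$. Cauchy–Schwarz gives

$$|\mathcal T(\xi)|\le\|U\|_*\Big[\Big(\mathbb E\sum_{\text{visits }t}\|\xi(t)\|^2\Big)^{1/2}+\Big(n\int\mathbb E\|\xi\|^2\Big)^{1/2}\Big],$$

with $t$ restricted to the stated support. By (16), $n\int\mathbb E\|\xi\|^2\le n^2a\mathsf G\le\mathsf G$.

For the first term, $\|\xi(t)\|$ is at most the total length of the steps taken in $[t+e-a,t+e)$. The component visited at $t$ can contribute only its step at $t$. Let $\nu$ count the pairs $i\ne j$ with $\tau_j-\tau_i\in[e-a,e)$ modulo one. Then $\sum_t\|\xi(t)\|^2$ is at most $2+2n\nu$ times the sum of all squared step lengths. That sum depends only on the order, while $\nu$ depends only on the sorted clocks. They are independent and $\mathbb E\nu\le n^2a$. The expectation is thus at most $4\mathsf G\le4\mathsf M$. ∎

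## B COMPLETE UPPER-BOUND PROOF

We prove Lemma 4 and then treat $\alpha\le1$.

Let $\omega$ be zero up to $2\Lambda$, one after $3\Lambda$, and linear in between. For $\theta\le m$, define a symmetric weight and an edge set by

$$W_\theta(t,s)=\omega\Big(\frac{t+s}2\Big)\mathbf 1\{|t-s|\le\tfrac12,\ t,s\le\theta\},\qquad\mathcal I_\theta=[0,\theta]\cap\big([0,5\Lambda]\cup[\theta-1,\theta]\big).$$

For $t\in[0,\theta]\setminus\mathcal I_\theta$, the function $W_\theta(t,\cdot)$ is the indicator of a unit interval. Hence

$$\int W_\theta(t,s)\,ds=1,\qquad\int W_\theta(t,s)\,\delta(t;s)\,ds=0.\tag{18}$$

On $\mathcal I_\theta$, the first integral lies in $[0,1]$ and the second has norm at most $\sqrt{N(t)}$.

Put $\Gamma(t)=\sum_{i\ne j}\mathbb E\|Q_jF_i(t)\|^2$ and

$$\begin{aligned}\mathsf N&=\mathsf G+\sup_{\theta\le m}N(\theta)+\frac\eta L\int_0^m\Gamma+\frac\eta L\iint W_m|F(t)-F(s)|^2,\\\mathsf E&=\Lambda\mathsf G+\sqrt{\mathsf G\mathsf N}+J\sqrt{(\mathsf G+p\mathsf N)\mathsf M}.\end{aligned}$$

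These are finite because there are finitely many orders. By (15) and the definitions,

$$\int_0^mV\le6m\mathsf N,\qquad\int_{\mathcal I_\theta}V\lesssim\Lambda^2\mathsf G+\mathsf N,\qquad\eta^2\|F\|_*^2\le\mathsf G+p\mathsf N.\tag{19}$$

**Step 1: a two-time inequality.** The function $A$ is symmetric. By the visit formula it is Lipschitz, with

$$\partial_tA(t,s)=2\eta\sum_i\mathbb E\langle F_i(t),x^{i,t}(s)-X_i(t)\rangle+\eta^2|F(t)|^2.$$

We have $x^{i,t}(s)=X_i(s)+\delta_i(s;t)-\delta_i(s)$. Smoothness and convexity give

$$\langle F_i(t),X_i(s)-X_i(t)\rangle\le f_i(X_i(s))-f_i(X_i(t))-\frac1{2L}\|F_i(s)-F_i(t)\|^2.$$

With $\varphi$ as in (11), it follows that

$$\partial_tA(t,s)+\frac\eta L|F(t)-F(s)|^2\le2\eta\Big[\varphi(s)-\varphi(t)+\big(F(t),\delta(s;t)-\delta(s)\big)\Big]+\eta^2|F(t)|^2.\tag{20}$$

**Step 2: motion within an epoch.** Let $\psi=\varphi-(F,\delta)=B+(g-F,\delta)$. The bracket in (20) equals

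$$\psi(s)-\psi(t)+\big(F(t),\delta(s;t)-\delta(t)\big)+\big(F(s)-F(t),\delta(s)\big).\tag{21}$$

Fix $h\le1/2$ and $\theta\le m$. Put $t=s+e$ and multiply (20) by

$$w(s)=\min\{1,s/\Lambda\}\,\mathbf 1\{0\le s\le\theta-h\}.$$

Integrate over $s$ and average over $e\in[0,h]$. The left side is at least $h^{-1}\int_\Lambda^{\theta-h}A(s+h,s)\,ds$. We bound the right side for each $e$. Its last term contributes at most $\mathsf G$.

The difference $w(s)-w(s-e)$ lies in $[-1,1/\Lambda]$ and vanishes outside $\mathcal I_\theta$. Since $B\ge0$, the $\psi$ terms contribute

$$2\eta\int\big(w(s)-w(s-e)\big)\psi(s)\,ds\lesssim\frac{\mathsf B}\Lambda+\Big(\mathsf G\int_{\mathcal I_\theta}V\Big)^{1/2}.$$

On $s\le4\Lambda$, the other two terms of (21) contribute $O(\Lambda\mathsf G)$ by (15). This already proves

$$\frac1h\int_\Lambda^{\theta-h}A(s+h,s)\,ds\lesssim\frac{\mathsf B}\Lambda+\Lambda\mathsf G\qquad\text{if }\theta\le4\Lambda.\tag{22}$$

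Now take $\theta=m$ and consider $s>4\Lambda$. The middle term of (21) contributes $O(\mathsf E)$ by Lemma 7 with lag $-e$ and (19). For the last term, insert an intermediate time and average it over $[s+e-\frac12,s+e]$. This gives

$$\eta^2\int_{4\Lambda}^{m-h}|F(s)-F(s+e)|^2ds\lesssim\eta^2\iint W_m|F(t)-F(s)|^2\le p\mathsf N.$$

By (19), that term contributes $O(\sqrt{pm}\,\mathsf N)$. Therefore $\mathsf M\lesssim\mathsf E+\mathsf B/\Lambda+\sqrt{pm}\,\mathsf N$.

There is a second bound. With $U=F$ and $I=[s,s+h)$,

$$x(s+h)-x(s)=-\eta S_I-\eta\int_I\sum_iF_i(t)\,dt.$$

Efron–Stein gives $\operatorname{Var}\sum_iF_i(t)\le n\sum_i\operatorname{Var}F_i(t)\le n\Gamma(t)$. With (17), this yields $\mathsf M\lesssim\mathsf G+\alpha\mathsf N$. The better of the two bounds is

$$\mathsf M\lesssim\mathsf E+\mathsf B/\lambda+\lambda\mathsf N.\tag{23}$$

**Step 3: dependence on the clocks.** Let $x'$ be the trajectory with $\tau_i$ resampled. Then $\mathbb E\|Q_ix\|^2=\frac12\mathbb E\|x-x'\|^2$. At a visit to $j\ne i$, co-coercivity decreases $\|x-x'\|^2$ by at least $(\eta/L)\|\nabla f_j(x)-\nabla f_j(x')\|^2$. A visit to $i$ in the first trajectory changes it by $-2\eta\langle F_i,x-x'\rangle+\eta^2\|F_i\|^2$, and the second trajectory is symmetric. Averaging $x'$ over its own clock gives $\mathbb E_ix$. Summing over $i$, we obtain

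$$N(\theta)+\frac\eta L\int_0^\theta\Gamma\le-2\eta\int_0^\theta(F,\delta)+\mathsf G.\tag{24}$$

To control the integral on the right, integrate (20) against $W_\theta$. The $\varphi$ terms cancel by symmetry. Also by symmetry,

$$\iint W_\theta\,\partial_tA=\frac12\iint W_\theta\,(\partial_t+\partial_s)A\ge-C\big(\mathsf G+\mathsf B/\Lambda^2\big).$$

For the inequality, integrate by parts along each line $t-s=h$. The terminal term is nonnegative. The other term involves $\omega'=\Lambda^{-1}\mathbf 1_{[2\Lambda,3\Lambda]}$ and is bounded by (22).

Next decompose

$$\delta(s;t)-\delta(s)=\delta(t)-\delta(t;s)+[\delta(s;t)-\delta(t)]+[\delta(t;s)-\delta(s)].$$

Pair this with $\eta W_\theta F(t)$ and integrate. For each fixed $t-s$, Lemma 7 applies to the first bracket in the variable $t$, and to the second in the variable $s$. In both cases the test family is a weighted time shift of $F$, so the contribution is $O(\mathsf E)$. By (18) and (19), the first two terms give $\eta\int_0^\theta(F,\delta)+O(\mathsf E)$. Thus

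$$\frac\eta L\iint W_\theta|F(t)-F(s)|^2\le2\eta\int_0^\theta(F,\delta)+C\big(\mathsf E+\mathsf B/\Lambda^2\big).$$

Adding (24) cancels the integral. Since $\theta$ was arbitrary,

$$\mathsf N\lesssim\mathsf Z':=\mathsf E+\mathsf B/\lambda^2.\tag{25}$$

**Step 4: closing the inequalities.** By (23) and (25), $\mathsf M\lesssim\lambda\mathsf Z'$. Substitution in the definition of $\mathsf E$ gives

$$\mathsf Z'\lesssim\frac{\mathsf B}{\lambda^2}+\lambda\mathsf G+J\sqrt{\lambda\mathsf G\mathsf Z'}+J\sqrt{p\lambda}\,\mathsf Z'.$$

The last term is absorbed when $p\lambda J^2$ is small. Young's inequality then gives $\mathsf Z'\lesssim\mathsf Z$. Hence

$$\mathsf N\lesssim\mathsf Z,\qquad\mathsf M\lesssim\lambda\mathsf Z.\tag{26}$$

**Step 5: the bias.** Let $u_i=\int_0^m\mathbb E\delta_i$, so that $|u|^2=m\mathsf b=\int_0^m(u,\delta)$. Lemma 7 gives

$$\Big|\iint W_m\big(u,\delta(t)-\delta(s;t)\big)\Big|\lesssim J|u|\sqrt{m\mathsf M}.$$

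By (18), this double integral differs from $|u|^2$ by at most $2|u|(m\int_{\mathcal I_m}V)^{1/2}$. Therefore $\mathsf b\lesssim J^2\mathsf M+\Lambda^2\mathsf G+\mathsf N\lesssim J^2\lambda\mathsf Z$.

**Step 6: the variance.** If $m\le n\alpha$, then $pm\le\lambda^2$. The first choice in (10) gives $p\mathsf v\le p\int V\lesssim\lambda^2\mathsf Z$.

If $m>n\alpha$, then $\lambda=\alpha$. For the second choice in (10),

$$\Delta_i=-\eta\sum_jc_{ij}\bar F_j,\qquad\bar F_j=\frac1m\sum_kF_j(k+\tau_j),\qquad c_{ij}=\mathbf 1\{\tau_j<\tau_i\}-(1-\tau_j).$$

By Efron–Stein,

$$\sum_j\operatorname{Var}\bar F_j\le\frac1m\int\Gamma+\frac12\iint_{[0,1]^2}\Big|\frac1m\sum_k\big(F(k+a)-F(k+a')\big)\Big|^2da\,da'.$$

The epochs $k<4\Lambda$ contribute $O(\Lambda m^{-2}\int|F|^2)$. For the others, insert the midpoint of $a$ and $a'$ to reach lags covered by $W_m$. This gives

$$\eta^2\sum_j\operatorname{Var}\bar F_j\lesssim p\mathsf N/m+\Lambda\mathsf G/m^2.$$

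Put $\mu_j=\mathbb E\bar F_j$. Given $\tau_i$, the coefficients $c_{ij}$ with $j\ne i$ are independent, lie in $[-1,1]$, and have a common mean. Hence $\mathbb E\|\sum_jc_{ij}\mu_j\|^2\lesssim\sum_j\|\mu_j\|^2+\|\sum_j\mu_j\|^2$. Moreover $\eta m\sum_j\mu_j=x(0)-\mathbb Ex(m)$. Applying Cauchy–Schwarz to the centered part, we get

$$\mathbb E\|\Delta_i\|^2\lesssim\frac{\alpha\mathsf N+\mathsf G}m+\frac{n\Lambda\mathsf G+\|\mathbb Ex(m)-x(0)\|^2}{m^2}.$$

Multiply by $pmn=\alpha m$, and use $m>n\alpha$ and (26). This proves Lemma 4. ∎

**Small steps.**  Let $\alpha\le1$, so $\lambda=\alpha$. Following Mishchenko et al. (2020), put $Y_{k,j}=-\eta\sum_{l\le j}g_{\pi_r(l)}$. This sequence vanishes at epoch boundaries, and

$$\mathbb E\|Y_{k,j}\|^2=\eta^2\sigma_\star^2\frac{j(n-j)}{n-1}\le\eta^2n\sigma_\star^2.$$

A visit to $i$ changes $x-Y$ by $-\eta\nabla\beta_i(x)$. Convexity and (8) show that $\|x-Y\|^2$ increases by at most $p\|Y\|^2-\eta\beta_i(x)$. Hence $\Sigma\mathsf B\le D^2+\alpha\Sigma\mathsf S$.

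Within an epoch, (8) also gives

$$\|x_{k,j}-x_{k,l}\|^2\le4\|Y_{k,j}\|^2+4\|Y_{k,l}\|^2+4\alpha\eta\sum_{l'=0}^{n-1}\beta_{\pi_r(l'+1)}(x_{k,l'}).$$

Use (8) to compare each $\beta_i(x_{k,j})$ with its value at the visit to $i$ in the same epoch. Summation and Jensen's inequality yield

$$\eta nK\,\mathbb E[f(\bar x_K)-f^\star]\le6\Sigma\mathsf B+8\alpha\Sigma\mathsf S\le6D^2+14\alpha\Sigma\mathsf S.$$

This proves (4), without logarithms, for $\alpha\le1$.

## C THE EXACT PERIODIC ORBIT

We prove Lemma 5. The assumption $\lambda\ge A_0^2$ implies

$$s\le1/A_0,\qquad nqs\ge A_0/8,\qquad\epsilon m\ge A_0^2/32.\tag{27}$$

Constants in estimates written in terms of $s$ do not depend on $A_0$, which we take sufficiently large.

Put $\nu=1-q-\epsilon$. A step on $H_i-y_i$ applies the matrix $\left(\begin{smallmatrix}\nu&q\\q&\nu\end{smallmatrix}\right)$ to the $n$ disjoint pairs $(y_j,v_{ij})$ and then adds one to $y_i$. The minimizer is given by

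$$v_{ij}^\star=\frac q{q+\epsilon}y_j^\star,\qquad\epsilon(y_j^\star+v_{ij}^\star)=\frac1n.$$

The gradient of $\phi_i$ there is $\mathbf 1/n-e_i$ in the $y$ coordinates and zero elsewhere. Also,

$$\|x^\star\|_\infty\le\frac1{n\epsilon}\le\frac8{A_0s},\qquad\|x^\star\|^2\le\epsilon^{-2}\le nm\lambda.\tag{28}$$

**The orbit.** Fix an order and number the components cyclically along it. Let $Y(d)$ be the value of $y_j$ just before the visit to $j+d$, for $1\le d\le n$. For $d<n$, let $M(d)$ be the value of $v_{j,j+d}$ at that moment. These values, with a constant $w$, form a periodic orbit $X$ if

$$\begin{aligned}Y(d+1)&=\nu Y(d)+qM(d),&M(n-d)&=qY(d)+\nu M(d)\qquad(1\le d<n),\\Y(1)&=\nu Y(n)+qw+1,&w&=qY(n)+\nu w.\end{aligned}\tag{29}$$

Let $\zeta\in(0,1)$ solve $\nu(1-\zeta)^2=\zeta\epsilon(2q+\epsilon)$, and put $\vartheta=(\zeta-\nu)/q$. Then

$$\nu+q\vartheta=\zeta,\qquad q+\nu\vartheta=\vartheta/\zeta.$$

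These two identities show that the first line of (29) is solved by

$$Y(d)=a\big(\zeta^{d-1}+\vartheta^2\zeta^{n-2-d}\big),\qquad M(d)=a\vartheta\big(\zeta^{d-1}+\zeta^{n-2-d}\big).\tag{30}$$

The second line says that $w=qY(n)/(q+\epsilon)$ and

$$a(1-\vartheta^2/\zeta^2)(1-\zeta^{n-1})+\epsilon(Y(n)+w)=1.$$

The equation for $\zeta$ gives $qs\le1-\zeta\le2qs$. Hence $\zeta-\vartheta=(1-\zeta)(1/q-1)-s^2\asymp s$, and $\zeta^{n-1}\le1/2$ by (27). It follows that $a\asymp1/s$ and

$$Y(d)\asymp M(d)\asymp\frac{\zeta^d+\zeta^{n-d}}s,\qquad w\asymp\frac1s,\qquad\|Y\|^2:=\sum_dY(d)^2\asymp\frac1{qs^3}.\tag{31}$$

Thus $\|X\|^2\lesssim n\|Y\|^2$ and $\|X\|_\infty\lesssim1/s$ at all times. By (27) and (28), $x^\star$ obeys the same two bounds. The averages of $Y(d)$ and $M(d)$ over $d$ are $O(1/(A_0s))$.

**Approach to the orbit.** The pair matrix has nonnegative entries, row sums $1-\epsilon$ and spectral norm $1-\epsilon$. Apply it to the difference of two trajectories. Each step removes from the squared norm at least $\epsilon$ times the squares of the coordinates it touches. Each coordinate is touched in every epoch, and keeps its starting value until then. Therefore both $\|\cdot\|^2$ and $\|\cdot\|_\infty$ contract by $1-\epsilon$ per epoch.

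Let $\xi_t$ be $x_t$ minus the orbit of the current order. By (27), a block at least halves both norms of $\xi$. A change of order moves the orbit by at most twice its norm. By induction over blocks, after $k$ complete epochs of any block,

$$\|\xi_t\|^2\lesssim n\|Y\|^2(1-\epsilon)^k,\qquad\|\xi_t\|_\infty\lesssim s^{-1}(1-\epsilon)^k.\tag{32}$$

In particular $\|x_t\|_\infty\le C/s\le\lambda$. All of $y$ is touched at every step, so summing the decrease over all blocks also gives

$$\frac1T\sum_{t<T}\|(\xi_t)_y\|^2\lesssim\frac{\|Y\|^2}{\epsilon m}.\tag{33}$$

**Bias.** By (32), the time average satisfies $\|\bar\xi\|_\infty\lesssim1/(s\epsilon m)$. Together with (28) and (31), this shows that the $w$ coordinate of $\bar x_K-x^\circ$ exceeds each of its $y$ coordinates by at least $c/s$. The terms $j=i$ in (13) give $H(\bar x_K-x^\circ)\gtrsim q/s^2$ for all orders.

**Variance.** Define the Hilbert seminorm

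$$\mathcal P(x)^2=\sum_j\min_{u\in\mathbb R}\sum_{i\ne j}(v_{ij}-u)^2\le2\|x\|^2.$$

It vanishes when the off-diagonal entries are all equal, and $H(x-x^\circ)\ge q\mathcal P(x)^2/(2n)$.

Let $\bar X(\pi)$ be the epoch average of the orbit for $\pi$. By (31), each of its rows has at least $\lfloor1/(qs)\rfloor$ off-diagonal entries of size at least $c/s$. The mean of the row is $O(1/(A_0s))$. Hence $\mathcal P(\bar X(\pi))\gtrsim\sqrt n\|Y\|$. By symmetry, $\mathcal P(\mathbb E\bar X(\pi))=0$.

We have $\bar x_K=R^{-1}\sum_r\bar X(\pi_r)+\bar\xi$. Changing $\pi_r$ does not affect $\xi$ before block $r$. During that block, both versions satisfy (32). Afterwards their difference starts with norm $O(\sqrt n\|Y\|)$ and contracts as above. Thus $\bar\xi$ changes by at most $C\sqrt n\|Y\|/(\epsilon mR)$. By (27),

$$\mathcal P\big(\mathbb E[\bar x_K\mid\pi_r]-\mathbb E\bar x_K\big)\gtrsim\sqrt n\|Y\|/R.$$

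These $R$ random vectors are mutually orthogonal projections of $\bar x_K$, because the orders are independent. Bessel's inequality gives

$$\mathbb EH(\bar x_K-x^\circ)\gtrsim\frac{q\|Y\|^2}R\asymp\frac1{s^3R}.$$

Substituting $s=A_0/\lambda$ proves Lemma 5. ∎

## D THE RECTIFICATION LEMMA

Write $\tilde y_t=y_t-y^\star$, with $y^\star=0$ in part (i). For $z\ge0$, the squared distance in (14) is $(\|y\|-z)_+^2/2$. The rectifier therefore adds $-\theta_t\tilde y_t$ to the update of $y$, for some $\theta_t\in[0,\kappa/2]$. It keeps $z_t\ge0$ and gives

$$z_{t+1}\ge(1-\tfrac32\kappa)z_t+\tfrac\kappa2\|\tilde y_t\|.$$

In both parts $\kappa T\ge1/2$. Unrolling the recursion yields

$$\sum_{t<T}z_t\ge\frac13\sum_{t<T}\|\tilde y_t\|\big[1-(1-\tfrac32\kappa)^{T-1-t}\big]\gtrsim\sum_{t<T/2}\|\tilde y_t\|.$$

The excess is at least $\kappa\bar z^2/2$, and hence at least

$$c\kappa\Big(\frac1T\sum_{t<T/2}\|\tilde y_t\|\Big)^2.\tag{34}$$

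**Part (i).** Let $l=\lfloor n/4\rfloor$. The sum of any $l$ distinct vectors $e_i-\mathbf 1/n$ has norm $\sqrt{l(1-l/n)}\gtrsim\sqrt n$. For $0\le j<l$, it follows that

$$c\sqrt n\le\|y_{k,j}\|+\|y_{k,j+l}\|+\kappa\sum_{j'<2l}\|y_{k,j'}\|.$$

Sum over $j$ and use $\kappa l\le1$. This gives $\sum_{j<2l}\|y_{k,j}\|\gtrsim n^{3/2}$. Apply it to the epochs $k\le(K-1)/2$. Then (34) is at least $c\kappa n$, as claimed.

**Part (ii).** Let $d_t$ be the difference between the $(y,v)$ trajectories with and without the rectifier. It evolves by the pair matrices, with forcing $-\theta_t\tilde y_t$ in the $y$ coordinates. Since $((1-\epsilon)a+b)^2\le(1-\epsilon)a^2+b^2/\epsilon$,

$$\|d_{t+1}\|^2\le\|d_t\|^2-\epsilon\|(d_t)_y\|^2+\frac{\kappa^2}{4\epsilon}\|\tilde y_t\|^2.$$

Let $\|\cdot\|_{\rm av}$ be the root mean square over $t<T/2$. Summing, with $d_0=0$ and $\kappa=\epsilon/4$, gives $\|d_y\|_{\rm av}\le\|\tilde y\|_{\rm av}/8$.

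The $y$ part of the current orbit, $X_y$, has norm $\|Y\|$ at every time. By (27), (28) and (33), $\|\xi_y\|_{\rm av}+\|y^\star\|\le\|Y\|/4$. Therefore

$$\|\tilde y-X_y\|_{\rm av}\le\tfrac14\|Y\|+\tfrac18\big(\|Y\|+\|\tilde y-X_y\|_{\rm av}\big),$$

so $\|\tilde y-X_y\|_{\rm av}\le\|Y\|/2$. The mean of $\|\tilde y_t\|$ over $t<T/2$ is then at least $\|Y\|/2$. By (34) and (31), the excess is at least $c\epsilon\|Y\|^2\asymp1/s=\lambda/A_0$. ∎

## E OPTIMIZING THE STEP

Measure risk in units of $LD^2/(nK)$, and regard $\lambda$ as a function of $p$. The function

$$u(p)=(1+p\rho^2)(\lambda+\lambda^3/R)$$

is continuous and increasing. Let $p_*$ solve $u(p_*)=1/p_*$, and put $\lambda_*=\lambda(p_*)$. Then $p_*\le1$, $p_*\lambda_*\le1$ and $\inf_{p>0}[1/p+u(p)]\asymp1/p_*$.

This infimum is the smaller of the two obtained by substituting $\lambda=1+\sqrt{pm}$ and $\lambda=np$. In each case, $u$ is comparable to a finite sum of monomials $a_jp^{k_j}$. The infimum is then comparable to $\sum_ja_j^{1/(k_j+1)}$. These two sums have the orders of $\Phi_1$ and $\Phi_2$, so $1/p_*\asymp\min\{\Phi_1,\Phi_2\}$.

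For the upper bound in (6), take $p=cp_*/J^2$ with $c$ small. Then (4) applies and gives $CJ^2/p_*$. Nonexpansiveness also gives $\|x_t-x^\star\|\le D+\eta nK\sigma$, so letting $\eta\downarrow0$ supplies the cap $nK$.

For the lower bound, (12) handles $p\le p_*$ and all steps with $\alpha K<1$. For the other steps, (5) is at least a constant times

$$p\rho^2\Big(\lambda+\frac{\lambda^3}R\Big)+\lambda+\frac1R\min\Big\{\lambda^3,\frac{\lambda^2}p\Big\}.$$

The first two terms increase with $p$. For the last, $p\ge p_*$ implies

$$\lambda^2/p\ge\min\{n^2p_*,m\}\ge\lambda_*^3/8.$$

The second inequality uses $\lambda_*\le1/p_*$, $\lambda_*\le np_*$ and $\lambda_*\le2\max\{1,\sqrt{p_*m}\}$. The risk is therefore at least $cu(p_*)=c/p_*$, which proves Corollary 2.

Finally, $\Phi_1\gtrsim m^{1/5}(1+\rho)^{4/5}$ and $\Phi_2\gtrsim n^{1/3}(1+\rho)^{2/3}$, while $\Phi_{\rm RR}\le1+\rho$. These inequalities give (7). ∎
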